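# The *CQ* algorithm when the distance is not attained: a sharp iterated-logarithm lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The split feasibility problem asks for a point of a closed convex set $C\subseteq R^N$ that a matrix $A$ maps into a closed convex set $Q\subseteq R^M$. The iterates $x^k$ of Byrne's *CQ* algorithm converge if the distance from $Ax$ to $Q$ attains its minimum over $C$. We ask what becomes of the predicted data $Ax^k$ without this hypothesis.

Write $\ell_j$ for the $j$-fold iterated logarithm. For each $N\geqslant3$ we give an example, with $Q$ a rectangle and $C$ the epigraph of a convex rational function, in which the distance from $Ax^k$ to its limit has exact order $\ell_{N-2}(k)^{-1/2}$. The number of steps needed for a given accuracy is thus a tower of $N-2$ exponentials.

This height is the largest possible. If $C$ and $Q$ are semialgebraic, $Q$ is compact and $N\geqslant2$, then $Ax^k$ converges, with error $O(\ell_{N-2}(k)^{-\epsilon})$ for some $\epsilon>0$. We deduce this from a finite expansion of $x^k$ in powers of $k,\log k,\log\log k,\ldots$, with a convergent remainder. If $C$ is not semialgebraic, $Ax^k$ can oscillate forever, already for $N=3$.

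## 1. Introduction

Throughout, $C\subseteq R^N$ and $Q\subseteq R^M$ are nonempty, closed and convex, $P_C$ and $P_Q$ are the orthogonal projections onto them, and $A$ is a nonzero real $M$ by $N$ matrix. The *split feasibility problem* of Censor and Elfving [8] asks for a point of $C$ whose image lies in $Q$. Byrne [7] proposed the following method, in which $L=\|A\|^2$.

**Algorithm 1.1 (the *CQ* algorithm).** *Fix $\gamma\in(0,2/L)$ and $x^0\in R^N$, and iterate*

$$x^{k+1}=P_C\big(x^k+\gamma A^T(P_Q-I)Ax^k\big).\tag{1.1}$$

Put $h(x)=\frac12\|P_QAx-Ax\|^2$, and let $F$ be the set of minimizers of $h$ over $C$. The main theorem of [7] says that $x^k$ tends to a point of $F$ if $F$ is nonempty. That paper also observes that $F$ can be empty, because $A(C)$ need not be closed; its example is the region above a hyperbola.

When $F$ is empty the iterates cannot converge. However, if $Q$ is compact, as it is when it describes measurements with error bounds, the predicted data $Ax^k$ remain bounded. The closure of $A(C)$ then contains points nearest to $Q$, and it is natural to expect that $Ax^k$ tends to one of them. We determine how far Byrne's theorem extends in this direction.

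A set is *semialgebraic* if it is a finite union of solution sets of finite systems of polynomial equations and inequalities. For such $C$ and $Q$, with $F$ nonempty, the Łojasiewicz inequality gives convergence at a rate $O(k^{-\epsilon})$; see Borwein, Li and Tam [6]. With $F$ empty the answer is very different. Let $\ell_0(t)=t$ and $\ell_{j+1}(t)=\log\ell_j(t)$. Section 2 gives semialgebraic examples, with $Q$ compact, in which $Ax^k$ approaches its limit like $\ell_{N-2}(k)^{-1/2}$. Section 3 proves that for such sets $Ax^k$ always converges, and that $N-2$ logarithms is the worst case. Section 4 shows that convergence can fail if $C$ is not semialgebraic.

The earlier results known to us on unattained minima give coarser information. For alternating projections, Bauschke and Borwein [2] showed that the iterates go to infinity while the displacement between the two sets converges. Grandjean [9] proved that unbounded gradient trajectories of smooth semialgebraic functions have a limiting direction. Neither statement controls a bounded coordinate of an unbounded sequence. Bolte and Pauwels [5] construct many oscillating examples for smooth convex functions, and our example in section 4 is in that spirit.

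Two expansions from other subjects are the closest precedents for ours. Bewley and Kohlberg [3] showed that the total value of a $k$-stage finite stochastic game is a finite sum of fractional powers of $k$, up to $O(\log k)$. Proposition 3.1 below is an analogue of their result, and our task is to resolve the logarithmic remainder. Soudry *et al* [13] found iterated logarithms, with a bounded remainder, in gradient descent for losses with exponential tails. Our examples produce iterated logarithms from rational data alone.

## 2. A lower bound for the *CQ* algorithm

We write $a\asymp b$ if $a/b$ lies between two positive constants independent of $k$. In this section

$$x=(y,z),\qquad z=(z_1,\ldots,z_d,w),\qquad Ax=(y,w),\qquad Q=[-1,0]\times[-1,1],\tag{2.1}$$

so that $N=d+2$ and $L=1$. On the region $z_1,\ldots,z_d>0$ define

$$H_{d+1}=w,\qquad H_j=\frac1{z_j}+\frac{H_{j+1}^4}{z_j^3}\quad(j=d,\ldots,1),\qquad H=H_1.$$

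**Theorem 2.1.** *Let $N\geqslant3$. The set $C=\{(y,z)\,|\,z_1,\ldots,z_d>0,\ y\geqslant H(z)\}$ is closed, convex and semialgebraic. For each $\gamma\in(0,2)$, the CQ iterates starting from $x^0=(0,2,\ldots,2,1)$ satisfy $Ax^k\to0$ and, for large $k$,*

$$\|Ax^k\|\asymp\ell_{N-2}(k)^{-1/2},\qquad \|P_QAx^k-Ax^k\|\asymp k^{-1/4}.$$

Thus, for small $\delta$, coming within $\delta$ of the limit requires $\ell_{N-2}(k)\geqslant c\delta^{-2}$. The residual gives no indication of this slowness.

### 2.1. A preliminary result

**Lemma 2.1.** *Let $A$ and $Q$ be as in (2.1). Let $H$ be any positive differentiable convex function on an open convex set, with closed epigraph $C$. If $|w|\leqslant1$ and $0\leqslant y\leqslant H(z)<\infty$, one CQ step takes $(y,z)$ to $(H(z^+),z^+)$, where*

$$z^+=z-\lambda\nabla H(z^+),\qquad\lambda>0.\tag{2.2}$$

*If also $y=H(z)$ and $\|\nabla H\|\leqslant\kappa$ on the segment $[z,z^+]$, then*

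$$\lambda\leqslant\gamma H(z)\leqslant(1+\kappa^2)\lambda.\tag{2.3}$$

**Proof.** The point to be projected is $((1-\gamma)y,z)$, which lies strictly below the graph of $H$. Its projection lies on the graph and differs from it by a positive multiple $\lambda$ of the inward normal $(1,-\nabla H(z^+))$. This gives (2.2), with $\lambda=H(z^+)-(1-\gamma)y$.

For $y=H(z)$ we obtain $\gamma H(z)=\lambda+H(z)-H(z^+)$. Convexity and (2.2) give $0\leqslant H(z)-H(z^+)\leqslant\kappa^2\lambda$. □

### 2.2. Proof of the lower bound

The function $a^4/s^3$ is convex for $s>0$, being the perspective of $a^4$, and it increases with $a\geqslant0$. Hence $H_d,\ldots,H_1$ are convex. Also $H\to\infty$ at each finite boundary point of its domain, so $C$ is closed.

We have $\partial H/\partial z_j<0$, and $\partial H/\partial w$ is a positive multiple of $w^3$. By (2.2), each $z_j$ increases along the iteration, while $w$ decreases and stays positive. So the iterates remain in the convex region $z_j\geqslant2$, $0\leqslant w\leqslant1$. There $\nabla H$ is bounded and

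$$1/z_j\leqslant H_j\leqslant2/z_j\leqslant1\qquad(j\leqslant d).$$

Consider any step after the first. Let $\Delta$ denote the increment over this step, and evaluate all other quantities at the new point. Put $\mu_1=\lambda$ and $\mu_{j+1}=4\mu_jH_{j+1}^3/z_j^3$. The chain rule and (2.2) give

$$\Delta z_j=\mu_j\big(z_j^{-2}+3H_{j+1}^4z_j^{-4}\big)\asymp\mu_jz_j^{-2},\qquad \Delta w=-\mu_{d+1}.$$

Eliminating the $\mu_j$, we get

$$z_1^2\,\Delta z_1\asymp\lambda,\qquad z_{j+1}^5\,\Delta z_{j+1}\asymp\frac{\Delta z_j}{z_j}\quad(j<d),\qquad-\frac{\Delta w}{w^3}\asymp\frac{\Delta z_d}{z_d}.\tag{2.4}$$

By (2.3), $\lambda\leqslant2$. Hence $\Delta z_j=O(1)$ and $\Delta w=O(w^3)$, so the old and new values of each coordinate of $z$ are comparable. Now (2.3) gives $\lambda\asymp1/z_1$, and (2.4) becomes

$$\Delta(z_1^4)\asymp1,\qquad\Delta(z_{j+1}^6)\asymp\Delta\log z_j,\qquad\Delta(w^{-2})\asymp\Delta\log z_d.$$

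Summing these relations in turn shows that, at step $k$,

$$z_1\asymp k^{1/4},\qquad z_{j+1}\asymp\ell_j(k)^{1/6}\quad(1\leqslant j<d),\qquad w\asymp\ell_d(k)^{-1/2}.$$

Finally, the residual equals $y=H(z)\asymp1/z_1$. This proves the theorem. □

## 3. Convergence for semialgebraic sets

By a *Puiseux polynomial* we mean a finite, possibly empty, sum $p(t)=\sum c_at^a$ with vector coefficients and positive rational exponents.

**Theorem 3.1.** *Let $C$ and $Q$ be semialgebraic and let $\gamma\in(0,2/L)$. There are Puiseux polynomials $p_0,\ldots,p_N$ with the following property. For every $x^0$ there are $c\in R^N$ and $\epsilon>0$ such that*

$$x^k=\sum_{j=0}^Np_j(\ell_j(k))+c+O\big(\ell_{N-1}(k)^{-\epsilon}\big).\tag{3.1}$$

*If $Q$ is compact and $N\geqslant2$, the error is $O(\ell_{N-2}(k)^{-\epsilon})$.*

**Corollary 3.1.** *If $C$ and $Q$ are semialgebraic, $Q$ is compact and $N\geqslant2$, then $Ax^k$ converges to a point of $\overline{A(C)}$ nearest to $Q$, with error $O(\ell_{N-2}(k)^{-\epsilon})$ for some $\epsilon>0$. For $N\geqslant3$ the index $N-2$ cannot be lowered.*

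The theorem also shows that each linear functional of $x^k$ has a limit in $[-\infty,\infty]$, and that the difference between two runs converges. The choice $A=I$, $\gamma=1$ covers alternating projections between any two closed convex semialgebraic sets.

The proof subtracts a Puiseux polynomial from the iterates and takes $\log k$ as the new time. In the limit this produces another convex problem, with fewer nonquadratic variables, and we repeat the operation.

### 3.1. Some preliminary results

The letter $\epsilon$ denotes a positive constant that may be decreased from line to line. We use the following standard facts.

(A) The germs at $+\infty$ of semialgebraic functions of $t$ form a real closed field $K$. Each has a convergent expansion $\sum c_at^a$, which can be differentiated termwise, with exponents bounded above and having a common denominator. We write $\deg$ for the largest exponent of an element or vector, with $\deg0=-\infty$. First-order statements about semialgebraic sets transfer from $R$ to $K$. In particular, smooth cell decomposition, Taylor's formula, the existence of nearest points in closed sets and the inequality $\dim(\overline Y\setminus Y)<\dim Y$ hold over $K$ [4, 14].

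(B) If $\phi,\psi$ are continuous and semialgebraic on a compact semialgebraic set, and $\phi$ vanishes wherever $\psi$ does, then $|\phi|^m\leqslant c|\psi|$ for some $m$ and $c$. This is the Łojasiewicz inequality [4].

(C) The real field with exponentiation is o-minimal [15]. Consequently, in a family of functions of one variable definable from semialgebraic operations, exp and log, the number of intervals of monotonicity is uniformly bounded [14].

(D) For a closed proper convex function $f$, the map $\operatorname{prox}_f=(I+\partial f)^{-1}$ is nonexpansive, and $\operatorname{prox}_{\lambda f}(y)$ is locally Lipschitz in $(\lambda,y)$ for $\lambda>0$. Proximal maps are exactly the nonexpansive gradients of convex functions, so a pointwise limit of proximal maps is proximal. The subdifferential determines $f$ up to a constant [11].

We first pass to continuous time by interpolation, as in [12]. Let $\iota_C$ be $0$ on $C$ and $+\infty$ elsewhere, and put

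$$f_0=\gamma h+\iota_C.$$

For $t\geqslant1$ let $x(t)$ be the piecewise linear curve with $x(k)=x^k$.

**Lemma 3.1.** *For $k\geqslant1$ the values $f_0(x^k)$ decrease to $\inf f_0$. There is a function $\beta\geqslant0$ such that, for noninteger $t>1$ and all $w\in R^N$,*

$$\langle x'(t),x(t)-w\rangle+f_0(x(t))-f_0(w)\leqslant\beta(t).\tag{3.2}$$

*If $C$ and $Q$ are semialgebraic, then $\int_t^\infty\beta=O(t^{-\epsilon})$.*

**Proof.** The function $h$ is convex with $L$-Lipschitz gradient, and $x^{k+1}=P_C(x^k-\gamma\nabla h(x^k))$. Put $\Delta=x^{k+1}-x^k$. For $w\in C$ we have

$$\langle\Delta+\gamma\nabla h(x^k),x^{k+1}-w\rangle\leqslant0,\qquad h(x^{k+1})-h(w)\leqslant\langle\nabla h(x^k),x^{k+1}-w\rangle+\tfrac L2\|\Delta\|^2.$$

Therefore

$$\langle\Delta,x^{k+1}-w\rangle+f_0(x^{k+1})-f_0(w)\leqslant\tfrac{\gamma L}2\|\Delta\|^2.\tag{3.3}$$

Taking $w=x^k$ gives $(1-\gamma L/2)\|\Delta\|^2\leqslant f_0(x^k)-f_0(x^{k+1})$. Thus $f_0(x(t))\leqslant f_0(x^k)$ on $(k,k+1)$, and (3.2) holds there with

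$$\beta=\frac{f_0(x^k)-f_0(x^{k+1})}{1-\gamma L/2}.$$

The squares $\|\Delta\|^2$ are summable, and $2\langle\Delta,x^{k+1}-w\rangle\geqslant\|x^{k+1}-w\|^2-\|x^k-w\|^2$. Summing (3.3) therefore gives

$$f_0(x^k)-f_0(w)\leqslant c(1+\|w\|^2)/k,$$

so $f_0(x^k)\to\inf f_0$. In the semialgebraic case, $\min_{\|w\|\leqslant\rho}f_0(w)-\inf f_0=O(\rho^{-\epsilon})$ by (A). Take $\rho=k^{1/4}$ to finish. □

### 3.2. An approximate trajectory

Let $\mathcal S$ be the class of closed proper convex functions on Euclidean spaces whose subdifferential has a semialgebraic graph. It is equivalent to require a semialgebraic proximal map. Under the hypotheses of theorem 3.1, $f_0\in\mathcal S$.

**Proposition 3.1.** *For each $f\in\mathcal S$ there are a Puiseux polynomial $p$ and semialgebraic curves $q(t)$ and $\xi(t)\in\partial f(q(t))$, defined for large $t$, such that $q-p$ and $t(\xi+p')$ converge as $t\to\infty$.*

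We call such a $p$ *admissible* for $f$.

**Proof.** Let $f$ be defined on $R^n$, write $D=t\,d/dt$, and put

$$\Gamma=\{(q,\eta)\in K^{2n}\,|\,\eta(t)\in t\,\partial f(q(t))\text{ for large }t\}.$$

By (A), $\Gamma$ is closed and semialgebraic over $K$. It is monotone, that is, $\langle q-\tilde q,\eta-\tilde\eta\rangle\geqslant0$ for any two of its points.

For $z=(q,\eta)$ let $r(z)=Dq+\eta$. It suffices to find $z\in\Gamma$ with $\deg r(z)\leqslant0$, since we can then take $\xi=\eta/t$ and let $p$ be the part of $q$ with positive exponents. Suppose there is no such $z$, and put

$$a^*=\inf_{z\in\Gamma}\deg r(z)\geqslant0.$$

*Step 1: the infimum is not attained.* Let $z\in\Gamma$, $r=r(z)$ and $a=\deg r>0$. The proximal map of $tf/a$ supplies $\tilde z\in\Gamma$ with $a\tilde q+\tilde\eta=aq+\eta-r$. For $e=\tilde q-q$, monotonicity gives $a\|e\|^2\leqslant-\langle r,e\rangle$, so $\deg e\leqslant a$. Hence $r(\tilde z)=De-ae$ has degree less than $a$.

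*Step 2: a formal limit.* Choose $z_i\in\Gamma$ with $a_i=\deg r(z_i)$ strictly decreasing to $a^*$. For $j>i$ and $e=q_j-q_i$, monotonicity gives

$$\langle De,e\rangle\leqslant\langle r(z_j)-r(z_i),e\rangle.$$

If $\deg e>a_i$, the left side is positive of degree $2\deg e$ and the right side has smaller degree, which is impossible. Hence $\deg e\leqslant a_i$. The same bound holds for $\eta_j-\eta_i=r(z_j)-r(z_i)-De$. The sets

$$B_i=\{z\in K^{2n}\,|\,\deg(z-z_i)\leqslant a_i\}$$

are therefore nested.

For $a>a^*$, all members of $B_i$ have the same coefficient $\zeta_a$ of $t^a$ once $a_i<a$. Since $r(z_i)$ then has no term in $t^a$, this coefficient has the form

$$\zeta_a=(c_a,-ac_a).\tag{3.4}$$

For each $b>a^*$, only finitely many $\zeta_a$ with $a>b$ are nonzero. We shall show that there are only finitely many in all.

*Step 3: linearization.* Among the semialgebraic subsets of $\Gamma$ that meet every $B_i$, choose $Y$ of least dimension $m$. If a finite union meets every $B_i$, so does one of its members. For $m=0$ some single point thus lies in all the $B_i$, and finiteness follows from (A).

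Let $m>0$. After permuting the coordinates, we may assume that $Y$ is the graph of a $C^3$ semialgebraic map $\phi$ on an open set $U\subseteq K^m$, with all first partial derivatives bounded by $1$ and each third partial derivative of constant sign. To arrange this, split the smooth part of $Y$ according to the largest $m$ by $m$ minor of a tangent frame. Take a cell decomposition with the corresponding $m$ coordinates first, use Cramer's rule for the bound, and subdivide by signs. Pieces of lower dimension can be discarded, by minimality.

The set $\overline Y\setminus Y\subseteq\Gamma$ has dimension less than $m$, so it misses some $B_i$. Put $\rho=t^{a_i}$. Choose $j>i$ with $2a_j-a_i<a^*$, and a point $z^\circ=(u^\circ,\phi(u^\circ))\in Y\cap B_j$.

The cube of radius $2\rho$ about $u^\circ$ lies in $U$. Otherwise, follow a segment in this cube from $u^\circ$ to its first point outside $U$. The derivative bound gives a limit of $\phi$ along the segment, and hence a point of $\overline Y\setminus Y$ in $B_i$.

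Each first partial derivative of $\phi$ is bounded by $1$ and is convex or concave in each coordinate direction. So the second partial derivatives are bounded by $2/\rho$ on the cube of radius $\rho$. (Estimates of this kind are familiar from [10].) Taylor's formula now gives, for every $(u,\phi(u))\in Y\cap B_j$,

$$\deg\big[\phi(u)-\phi(u^\circ)-\phi'(u^\circ)(u-u^\circ)\big]\leqslant2a_j-a_i<a^*.\tag{3.5}$$

*Step 4: the denominators are bounded.* Let $\nu$ be a common denominator of the exponents in $z^\circ$ and $\phi'(u^\circ)$. Suppose that $\zeta_a\ne0$ for some $a>a^*$ with $\nu a$ not an integer, and take the largest such $a$. Write $\zeta_a=(\zeta',\zeta'')$ in the coordinates of the graph.

Apply (3.5) to a point of $Y\cap B_l$, where $l\geqslant j$ and $a_l<a$, and compare coefficients of $t^a$. Since $\deg\phi'(u^\circ)\leqslant0$ and $a$ is maximal, only the constant term of $\phi'(u^\circ)$ contributes, and

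$$\zeta''=\lim_{t\to\infty}\phi'(u^\circ)\zeta'.$$

Thus $\zeta_a$ is the limit, as $t\to\infty$, of the tangent vector $(\zeta',\phi'(u^\circ)\zeta')$ to $Y$. By monotonicity, the quadratic form $\langle q,\eta\rangle$ is nonnegative on tangent vectors. By (3.4), its value at $\zeta_a$ is $-a\|c_a\|^2<0$, a contradiction. So only finitely many $\zeta_a$ are nonzero.

*Step 5: conclusion.* The finite sum $\hat z=\sum_{a>a^*}\zeta_at^a$ lies in every $B_i$, and $r(\hat z)=0$ by (3.4). A point $z\in\Gamma$ nearest to $\hat z$ satisfies $\deg(z-\hat z)\leqslant a_i$ for all $i$. Hence $\deg r(z)\leqslant a^*$, contrary to step 1. □

### 3.3. Passing to logarithmic time

For a family $G=(G_s)$ of closed proper convex functions, write $G\Rightarrow g$ if, for some $\epsilon>0$ and all large $s$,

$$\|\operatorname{prox}_{G_s}y-\operatorname{prox}_gy\|\leqslant e^{-\epsilon s}\qquad\text{whenever }\|y\|\leqslant e^{\epsilon s}.$$

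Given a Puiseux polynomial $p$, define a new family $T_pG$ by

$$(T_pG)_s(u)=t\big[G_t(p(t)+u)+\langle p'(t),u\rangle\big],\qquad t=e^s.$$

Its proximal map is

$$y\mapsto\operatorname{prox}_{tG_t}\big(y+p(t)-tp'(t)\big)-p(t).\tag{3.6}$$

A single function is regarded as a constant family.

Call a function of one variable *elementary* if it is a convex polynomial of degree at most two or the indicator of a point. We say that $g$ has a *core* $\tilde g$ of dimension $m$ if, in some orthonormal coordinates,

$$g(u)=\tilde g(u_1,\ldots,u_m)+\sum_{i>m}e_i(u_i)$$

with every $e_i$ elementary.

**Proposition 3.2.** *Let $f\in\mathcal S$ be defined on $R^n$, and let $p$ be admissible for $f$.*

*(a) There is $g\in\mathcal S$ such that $T_pG\Rightarrow g$ whenever $G\Rightarrow f$.*

*(b) If $f$ has no minimizer, then $g$ has a core of dimension $n-1$.*

*(c) If $f=f_0$ has no minimizer and $Q$ is compact, then $g$ has a core of dimension $N-2$.*

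**Proof.** (a) First let $G$ be the constant family $f$, and call the map (3.6) $J_t$. The corresponding subdifferential has graph

$$\Gamma_t=\{(x-p(t),\,t(\xi+p'(t)))\,|\,\xi\in\partial f(x)\}.$$

By admissibility, $\Gamma_t$ contains a point that converges as $t\to\infty$. Hence $J_ty$ is bounded in $t$ for each $y$, and by (A) it has a limit $Jy$. The map $J$ is semialgebraic, and $J=\operatorname{prox}_g$ for some $g\in\mathcal S$ by (D). By nonexpansiveness, convergence is uniform on bounded sets. Consequently each point of the graph of $\partial g$ is a limit of points of $\Gamma_t$, and each such limit lies in that graph.

The function

$$\rho(t)=\sup\{\rho\in(0,t]\,|\,\|J_ty-Jy\|\leqslant1/\rho\text{ for }\|y\|\leqslant\rho\}$$

is semialgebraic and tends to infinity, so it eventually exceeds some $t^\epsilon$. This proves $T_pf\Rightarrow g$.

Now let $G\Rightarrow f$, and let $\|y\|$ be bounded by a fixed power of $t$. Then $a=\operatorname{prox}_{tf}y$ and $b=(y-a)/t\in\partial f(a)$ are polynomially bounded too. The points

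$$\tilde a=\operatorname{prox}_{G_t}(a+b),\qquad\tilde b=a+b-\tilde a\in\partial G_t(\tilde a)$$

are within $e^{-\epsilon t}$ of $a$ and $b$. Since $\tilde a=\operatorname{prox}_{tG_t}(\tilde a+t\tilde b)$, we get

$$\|\operatorname{prox}_{tG_t}y-\operatorname{prox}_{tf}y\|\leqslant(2+t)e^{-\epsilon t}.$$

By (3.6), $T_pG\Rightarrow g$.

(b) If $p=0$, then in proposition 3.1 the curve $q$ converges and $\xi\to0$, so $f$ has a minimizer. Hence $p$ has a leading term $ct^av$, with $c>0$, $a>0$ and $\|v\|=1$. Put $\kappa=1-a$. Fix $\lambda\in R$ and let $\tilde t=t+\lambda/\|p'(t)\|$. Then

$$\tilde t/t\to1,\qquad p(\tilde t)-p(t)\to\lambda v,\qquad t\big(p'(\tilde t)-p'(t)\big)\to-\kappa\lambda v.$$

Suppose that points of $\Gamma_t$ tend to $(u,\eta)$. The same pairs $(x,\xi)$ give points of $\Gamma_{\tilde t}$ tending to $(u-\lambda v,\eta-\kappa\lambda v)$. As $\lambda$ is arbitrary, $\partial g(u+\lambda v)=\partial g(u)+\kappa\lambda v$ for all $u$. By (D),

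$$g(u+\lambda v)=g(u)+\kappa\lambda\langle v,u\rangle+e(\lambda)$$

for a finite function $e$. Taking $u\perp v$ shows that $g$ is the sum of a function on $v^\perp$ and the convex function $e$. Moreover $e(\lambda+\mu)=e(\lambda)+e(\mu)+\kappa\lambda\mu$, so $e(\lambda)-\kappa\lambda^2/2$ is linear.

(c) Let $q,\xi$ be as in proposition 3.1. For fixed $w\in C$ we have $f_0(q)\leqslant f_0(w)+\langle\xi,q-w\rangle$. The last term is asymptotic to $-ac^2t^{2a-1}$, so it is eventually negative. Thus $h(q)$ is bounded. As $Q$ is compact, $Aq$ is bounded, and so $Av=0$.

Write $\xi=\gamma\nabla h(q)+\nu$, with $\nu$ in the normal cone of $C$ at $q$. Since $\nabla h$ takes values in the range of $A^T$,

$$t\langle\nu,v\rangle=t\langle\xi,v\rangle\to-\infty.$$

By (A), $\nu/\|\nu\|$ tends to a unit vector $v_1$. For each real $\lambda$ and large $t$, the vector $\xi+\lambda\nu/(t\|\nu\|)$ still belongs to $\partial f_0(q)$. Passing to the limit in $\Gamma_t$, we see that some set $\partial g(u_0)$ contains a whole line parallel to $v_1$. Hence the domain of $g$ lies in $u_0+v_1^\perp$. This domain is invariant under translation along $v$, so $v_1\perp v$. The direction $v_1$ therefore supplies a second elementary term. □

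### 3.4. Proof of the convergence theorem

*The change of variables.* Start with $g_0=f_0$, taken as its own core. Suppose that $g_j$ has been constructed, with a core of dimension $n_j$. Stop if $n_j=0$ or if the core has a minimizer.

Otherwise choose an admissible $p_j$ for $g_j$ term by term. For the core use proposition 3.1. For an affine term of slope $b$ use $-bt$, and for the other elementary terms use $0$. Let $g_{j+1}$ be the limit in proposition 3.2(a). It too can be computed term by term: affine terms become constant, and the other elementary terms become indicators of points. By proposition 3.2(b), we can take $n_{j+1}=n_j-1$. If $Q$ is compact, we use part (c) at the first step and take $n_1=N-2$.

The process stops at an index $d$ with

$$d+n_d\leqslant N,\qquad\text{and}\qquad d+n_d\leqslant N-1\quad\text{if }Q\text{ is compact and }d\geqslant1.\tag{3.7}$$

By proposition 3.2(a), $T_{p_{d-1}}\cdots T_{p_0}f_0\Rightarrow g_d$. Let $b$ be the vector of slopes of the affine elementary terms of $g_d$. The function $g=g_d-\langle b,\cdot\rangle$ has a nonempty set $Z$ of minimizers. Put $p_d(\sigma)=-\sigma b$ and $p_j=0$ for $j>d$. None of these choices involves $x^0$. Define

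$$E(t)=\sum_{j=0}^dp_j(\ell_j(t)),\qquad\sigma=\ell_d(t),\qquad G_\sigma(u)=\frac{dt}{d\sigma}\big[f_0(E(t)+u)+\langle E'(t),u\rangle\big].$$

By the chain rule, up to a term independent of $u$,

$$G_\sigma(u)=(T_{p_{d-1}}\cdots T_{p_0}f_0)_\sigma(u-\sigma b)-\langle b,u\rangle.$$

The map $\operatorname{prox}_{g_d}$ commutes with translations along $b$, and $\sigma b$ grows only linearly. Therefore $G\Rightarrow g$. Write $J_\sigma=\operatorname{prox}_{G_\sigma}$ and $J=\operatorname{prox}_g$.

By (3.2), the curve $v(\sigma)=x(t)-E(t)$ satisfies, almost everywhere and for all $w$,

$$\langle v',v-w\rangle+G_\sigma(v)-G_\sigma(w)\leqslant\tilde\beta(\sigma),\tag{3.8}$$

where $\tilde\beta=\beta\,dt/d\sigma$. Lemma 3.1 gives $\int_\sigma^\infty\tilde\beta=O(\omega(\sigma))$, where $\omega(\sigma)=\sigma^{-\epsilon}$ if $d=0$ and $\omega(\sigma)=e^{-\epsilon\sigma}$ if $d\geqslant1$.

*The basic inequality.* We compare $v$ with curves of finite length, a device used by Attouch and Cominetti [1]. For $a\in Z$ put

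$$w(\sigma)=J_\sigma a,\qquad\eta(\sigma)=a-w(\sigma)\in\partial G_\sigma(w(\sigma)).$$

Since $Ja=a$, we have $\|\eta\|=O(e^{-\epsilon\sigma})$. The curve $w$ is locally Lipschitz by (D). By (C), its coordinates have a number of intervals of monotonicity bounded independently of $a$. Hence $\int_\sigma^\infty\|w'\|=O(e^{-\epsilon\sigma})$ as well. Both estimates are uniform for $a$ in bounded subsets of $Z$.

The function $\tilde G=G_\sigma-\langle\eta,\cdot\rangle$ is minimized at $w$. The subgradient inequality at $\operatorname{prox}_{\tilde G}v=J_\sigma(v+\eta)$ therefore gives

$$\tilde G(v)-\tilde G(w)\geqslant\|v-J_\sigma(v+\eta)\|^2.$$

Together with (3.8), this yields

$$\frac12\frac d{d\sigma}\|v-w\|^2+\|v-J_\sigma(v+\eta)\|^2\leqslant\tilde\beta+(\|\eta\|+\|w'\|)\|v-w\|.$$

The functions $\tilde\beta$, $\|\eta\|$ and $\|w'\|$ are integrable, so $v$ is bounded. Put $\theta=\|v-Jv\|^2$. Integrating, and using $G\Rightarrow g$, we obtain for large $\sigma_1\leqslant\sigma_2$

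$$\|v(\sigma_2)-a\|^2+2\int_{\sigma_1}^{\sigma_2}\theta\leqslant\|v(\sigma_1)-a\|^2+O(\omega(\sigma_1)),\tag{3.9}$$

uniformly for $a$ in bounded subsets of $Z$.

*The rate.* By (3.9), $\theta$ is integrable. For large $\sigma$ there is thus $\sigma_1\in[\sigma/2,\sigma]$ with $\theta(\sigma_1)=O(1/\sigma)$. By (B), $\operatorname{dist}(v(\sigma_1),Z)=O(\sigma^{-\epsilon})$. Apply (3.9) with $a=P_Zv(\sigma_1)$. All later values of $v$ lie within $O(\sigma^{-\epsilon})$ of $a$. Hence $v$ has a limit $c$, and

$$x(t)-E(t)-c=O(\ell_d(t)^{-\epsilon}).\tag{3.10}$$

If $n_d=0$, we can do better. Then $d\geqslant1$ and $J$ is affine, so $\operatorname{dist}(v,Z)^2\leqslant c_1\theta$ for a constant $c_1$. Let $\Theta(\sigma)=\int_\sigma^\infty\theta$. Inequality (3.9), with $a=P_Zv(\sigma)$, gives

$$2\Theta\leqslant-c_1\Theta'+O(e^{-\epsilon\sigma}),$$

so $\Theta$ decays exponentially. Choosing $\sigma_1\in[\sigma-1,\sigma]$ with $\theta(\sigma_1)\leqslant\Theta(\sigma-1)$ and arguing as before, we get

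$$x(t)-E(t)-c=O(e^{-\epsilon\sigma})=O(\ell_{d-1}(t)^{-\epsilon}).\tag{3.11}$$

Use (3.10) when $n_d\geqslant1$ and (3.11) when $n_d=0$. By (3.7), the index of the logarithm is at most $N-1$. It is at most $N-2$ if $Q$ is compact and $N\geqslant2$. This proves theorem 3.1. □

**Proof of the corollary.** By lemma 3.1, $h(x^k)$ tends to its infimum over $C$. Since $Q$ is compact, $Ax^k$ is bounded, and its cluster points are points of $\overline{A(C)}$ nearest to $Q$. The functions $\ell_j(k)^a$, $a>0$, tend to infinity at distinct rates, so (3.1) forces $Ap_j=0$ for all $j$. Thus $Ax^k\to Ac$ at the stated rate. Sharpness is theorem 2.1. □

## 4. Regularization and sets that are not semialgebraic

Section 6 of [7] suggests allowing for noise by taking $Q$ to be either a ball or a box around the measured data $b$. The two choices behave differently.

For a ball, $Ax^k$ converges for every closed convex $C$. Indeed, if $F$ is empty, then $A(C)$ misses the ball. The only point of $\overline{A(C)}$ nearest to $Q$ is then the projection of $b$ onto $\overline{A(C)}$, and lemma 3.1 applies. For a box, the semialgebraic hypothesis in corollary 3.1 cannot be dropped.

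**Proposition 4.1.** *Let $A$ and $Q$ be as in (2.1), with $N=3$. There is a closed convex set $C$ such that, for every $\gamma\in(0,2)$ and $x^0=(0,2,0)$, the set of cluster points of $Ax^k$ is $\{0\}\times[-\frac14,\frac14]$.*

**Proof.** Write $x=(y,s,w)$. Let $\chi$ be a differentiable convex function on $(-2,2)$ that vanishes on $[-1,1]$ and tends to infinity at $\pm2$. For $s>0$ and $|w|<2$ put

$$\phi(s)=\tfrac14\sin\log s,\qquad a=w-\phi(s),\qquad H(s,w)=\frac{1+a^2}s+\chi(w).$$

Since $a^2/s$ is convex in $(a,s)$, the Hessian of $(1+a^2)/s$ in $(s,w)$ is a positive semidefinite matrix plus $2s^{-3}-2a\phi''/s$ in the $(s,s)$ entry. This addition is positive, because $|a|\leqslant9/4$ and $|\phi''|\leqslant\sqrt2/(4s^2)$. So $H$ is convex. Its epigraph $C$ is closed, since $H\geqslant1/s+\chi(w)$.

From $|\phi'|\leqslant1/(4s)$ we get $-\partial H/\partial s\asymp s^{-2}$. Also $\partial H/\partial w$ has the sign of $w$ when $|w|>1$. By (2.2), the iterates stay in the region $s\geqslant2$, $|w|\leqslant1$, where $\nabla H$ is bounded. As in section 2.2, it follows that $\lambda_k\asymp1/s_k$, that $s_{k+1}-s_k\asymp s_k^{-3}$ and that $s_k\asymp k^{1/4}$. In particular $y_k\to0$.

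The $w$ component of (2.2) reads

$$(1+c_k)a_{k+1}=a_k-\big(\phi(s_{k+1})-\phi(s_k)\big)=a_k+O(1/k),$$

where $c_k=2\lambda_k/s_{k+1}\asymp k^{-1/2}$. Since $\sum c_k=\infty$ and $1/k=o(c_k)$, we have $a_k\to0$. Finally, $\log s_k$ tends to infinity with increments tending to zero. Hence $w_k=\frac14\sin\log s_k+o(1)$ has cluster set $[-\frac14,\frac14]$. □

No such example with compact $Q$ exists for $N\leqslant2$. If $A$ is injective, then $A(C)$ is closed and $F$ is nonempty. Otherwise $A(C)$ is an interval in a line. If $F$ is then empty, the points of $\overline{A(C)}$ nearest to $Q$ form a convex set of missing endpoints, which must be a single point.

## 5. Summary

For compact $Q$, the hypothesis $F\ne\emptyset$ in Byrne's theorem can be removed if the sets are semialgebraic and we ask only for convergence of $Ax^k$. The worst rate is then a negative power of the $(N-2)$-fold iterated logarithm. For every $N\geqslant3$, a rectangle and the epigraph of a rational function attain this number of logarithms. For general closed convex $C$, the predicted data converge when $Q$ is a ball, but can oscillate when $Q$ is a box and $N\geqslant3$.

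The exponent $\epsilon$ in our upper bounds depends on the problem, and we have not estimated it. The proof uses the fact that the *CQ* algorithm descends on one convex function, so it does not cover the block-iterative version in [7].
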